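# A Short Regret Analysis for Reusable Resource Allocation with Time-varying Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that prices and rents out reusable products while learning acceptance probabilities, hazard rates and time-varying rewards. The main theorem of Wang, Zhao, Liu and Song [2024] bounds the $1/2$-regret of an optimistic greedy policy for this problem by $\tilde O(\sqrt T)$. We derive their bound from two one-step inequalities for the linear function that the algorithm already computes. The proof needs no offline solution, linear program or modified transition kernel, and it removes the dependence on capacities. It applies to their algorithm after two local corrections, one to the bonus of an offer and one to the data kept from the last step of an episode. We show that the theorem is false if either correction is omitted. No assumption on the instance is added.

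**Keywords:** reusable resources, approximate regret, episodic reinforcement learning

## 1 Introduction

Hospital beds, cloud servers and advertising slots earn revenue while they are occupied and become available again after a random time. A platform that manages such resources must decide what to offer each customer, often before it knows how long rentals last or how much they earn.

Wang et al. [2024] model this task as an episodic Markov Decision Process (MDP). Their Theorem 5.1 states that an optimistic greedy policy earns half of the optimal revenue, up to an explicit $\tilde O(\sqrt T)$ loss. We refer throughout to their manuscript of March 31, 2024, and mark its statement and equation numbers with the prefix W.

The analysis faces two challenges: planning is approximate, and the parameters are estimated. The original proof treats them separately. It establishes the factor $1/2$ for an offline linear approximation by means of a linear program. It then connects that approximation to the online revenue through several auxiliary value functions, using both the true transition kernel and a modified one.

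Our observation is that the argument for the factor $1/2$ uses only inequalities that the optimistic weights already satisfy. These weights can therefore be compared directly with the optimal revenue and with the revenue of the algorithm.

**Main contributions:**

1. We give a short, self-contained proof of the regret bound. The only probabilistic result we cite is the Azuma–Hoeffding inequality.
2. We sharpen the bound. Its leading term is smaller by a factor of at least $10N/3$, where $N$ is the number of products, and does not depend on the capacities.
3. We show that Theorem W5.1 is false for the algorithm exactly as printed, which can have linear regret. What we prove is the full bound for that algorithm with the two corrections described in Section 4.3.

Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 presents the algorithm. Section 5 contains the regret analysis and Section 6 concludes. Complete proofs are in Appendices A and B, and the counterexamples are in Appendix C.

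## 2 Literature Review

The proof combines ideas from two lines of work.

### 2.1 Reusable Resource Allocation

For known parameters, Rusmevichientong et al. [2020] obtain half of the optimal revenue with a linear value approximation. Three ingredients below are theirs:

- the recursion for the weights;
- the comparison of availability with the fraction of idle units;
- the upper bound obtained by adding a time-dependent constant to the approximation, which is a feasible solution of a linear program of the kind used by Adelman [2007].

Feng et al. [2022] obtain the factor $1/2$ against a stronger fluid benchmark. Zhang and Cheung [2022] and Jia et al. [2024] study learning in other models of reusable resources.

The closest work is Wang et al. [2024], which contains the only earlier argument for this theorem that we know of. The model, the confidence radii and the algorithm, apart from the two corrections, are theirs. Our Lemma 4.1 adapts the calculation in their Lemma WA.1. We do not assume any of their results.

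### 2.2 Reinforcement Learning with Optimism

Summing one-step errors along a trajectory, and then bounding the sum by counting observations, is standard in optimistic reinforcement learning (Jaksch et al. [2010], Azar et al. [2017]). A telescoping identity for general approximate value functions appears in Jiang et al. [2017].

Chen et al. [2016] study regret against a fraction of the optimum in combinatorial bandits. Wang and Chen [2017] weight the error in each parameter by the probability of observing it, and Liu et al. [2024] apply this idea to episodic MDPs. We use the same weighting. Their general theorems assume an approximation oracle, whereas we prove the approximation guarantee together with the learning guarantee.

## 3 Model Formulation

### 3.1 Problem Description

There are $N$ products and $M$ prices $p_j\in[0,p_{max}]$. The horizon consists of $K$ episodes of $H$ steps, and $T=KH$. Episode $k$ starts with all $C_i^k\ge1$ units of product $i$ idle.

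One customer arrives per step. The platform takes the null action $0$ or makes an offer $(i,j)$ of product $i$ at price $p_j$. An offer is *feasible* if the product has an idle unit, and the null action is always feasible. As in (W98), an infeasible offer is identified with the null action.

The customer refuses with probability $q_{i,j,0}$. Otherwise the customer pays $p_j$, and the current step is the first period of use. In its $l$-th period, a unit yields a reward in $[0,1]$ with mean $r_{i,l}$. It is then returned with probability $q_{i,j,l}$, in which case it is idle at the next step. It is known that $q_{i,j,D_i+1}=1$, where $D_i+1\le D:=D_{max}$.

The unknown parameters are $q_{i,j,l}$ for $0\le l\le D_i$ and $r_{i,l}$ for $1\le l\le D_i+1$. We collect them in a vector $\theta=(\theta(e))_{e\in\mathcal P}$, where $|\mathcal P|\le NMD+ND\le2NMD$.

Each refusal indicator, reward and return indicator is an *observation* of the corresponding parameter. Its mean equals that parameter, conditionally on the earlier steps, the action and the fact that the observation is made. At most one rental starts per step, so at most one unit is in its $l$-th period. Hence

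$$\text{a step makes at most } 2D \text{ observations of parameters in }\mathcal P,\text{ no two of the same parameter.}\tag{1}$$

For the same reason, the revenue of a step is at most
$$R:=p_{max}+\min\Big\{D,\ \max_k\sum_iC_i^k\Big\}.$$

### 3.2 MDP Formulation

We omit the index $k$ when the episode is fixed. A state $\mathbf s$ lists the number $s_{i,0}$ of idle units of each product. For each $x=(i,j,l)$ with $1\le l\le D_i$, it also lists the number $s_x$ of units rented under $(i,j)$ that are still out after $l$ periods.

Let $r(\mathbf s,a)$ be the expected revenue of a step. Let $V_1^\pi(\mathbf s_1)$ be the expected revenue of a policy $\pi$ in one episode, and let $V_1^*=\max_\pi V_1^\pi$.

The constants of Wang et al. [2024] are
$$\Lambda_i=\max\Big\{\frac{1+p_{max}}{C_i},1\Big\},\quad B_k=2H\sum_i\Lambda_iC_i,\quad B_{max}=\max_kB_k,\quad B_{aver}=\frac{B_{max}}H.$$
We also put $A:=H(1+p_{max})$. These definitions give $\Lambda_iC_i=\max\{1+p_{max},C_i\}$ and
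$$\Lambda_i\le1+p_{max},\qquad A\le\frac{B_{max}}{2N},\qquad R\le B_{aver},\qquad HR\le AD.\tag{2}$$

## 4 Methodology

### 4.1 Preliminaries

Consider any weights $w^h$ with $w^{H+1}=0$ and $w^h_{i,j,D_i+1}=0$. Define
$$W_h(\mathbf s)=\sum_is_{i,0}w^h_{i,0}+\sum_xs_xw^h_x,\qquad \Delta^h_{i,j,l}=w^{h+1}_{i,0}-w^{h+1}_{i,j,l}.\tag{3}$$
Under parameters $\theta$, the value of a rented unit and the gain of an action are
$$u_h^\theta(i,j,l)=r_{i,l+1}+q_{i,j,l+1}w^{h+1}_{i,0}+(1-q_{i,j,l+1})w^{h+1}_{i,j,l+1},\tag{4}$$
$$g_h^\theta(i,j)=(1-q_{i,j,0})\big(p_j+r_{i,1}-(1-q_{i,j,1})\Delta^h_{i,j,1}\big),\qquad g^\theta_h(0)=0.\tag{5}$$
For a feasible action $a$, let $Q_h(\mathbf s,a):=r(\mathbf s,a)+E[W_{h+1}(\mathbf s_{h+1})\mid\mathbf s_h=\mathbf s,a_h=a]$. Adding the contributions of the individual units gives
$$Q_h(\mathbf s,a)=\sum_is_{i,0}w^{h+1}_{i,0}+\sum_xs_xu_h^\theta(x)+g_h^\theta(a).\tag{6}$$

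### 4.2 Estimation

Let $n_k(e)$ be the number of observations of parameter $e$ before episode $k$. Let $\hat\theta_k(e)$ be their average, or $0$ if there are none. Data from the warm-up episode below may be included or left out. In both cases $n_k(e)\le T$.

The confidence radii are those of (W28) and (W29):
$$\rho_k(e)=2\sqrt{\frac{L_e}{\max\{1,n_k(e)\}}},\qquad L_e=\begin{cases}L:=\log(2DMNT^2/\delta)&\text{for } e=q_{i,j,l},\\ L':=\log(2DNT^2/\delta)&\text{for } e=r_{i,l}.\end{cases}\tag{7}$$
Here $\delta>0$ is any number for which the radii are defined. The known parameter $q_{i,j,D_i+1}$ has estimate $1$ and radius $0$. The confidence region is
$$\Theta_k=\{\theta'\in[0,1]^{\mathcal P}:\ |\theta'(e)-\hat\theta_k(e)|\le\rho_k(e)\text{ for all }e\}.$$

### 4.3 Main Algorithm

The optimistic versions of (4) and (5) are
$$\bar u_h(i,j,l)=u_h^{\hat\theta}(i,j,l)+\rho(r_{i,l+1})+\rho(q_{i,j,l+1})|\Delta^h_{i,j,l+1}|,\tag{8}$$
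$$\bar g_h(a)=\max_{\theta'\in\Theta_k}g_h^{\theta'}(a).\tag{9}$$
The gain is affine in each of its three parameters, so (9) is computed by checking eight corners. Let $\bar Q_h$ be the right side of (6) with $\bar u_h,\bar g_h$ in place of $u_h^\theta,g_h^\theta$.

> **Algorithm 1: Corrected Online Greedy Policy**
>
> Play a warm-up episode $0$ with random actions. Then, for $k=1,\dots,K$:
>
> 1. Update the estimates and the radii.
> 2. For $h=H,\dots,1$, let $\gamma_h=\max_a\bar g_h(a)\ge0$, where $a$ ranges over all offers and the null action. Let $i_h$ be the product of a maximizer, chosen arbitrarily if $\gamma_h=0$. Set
> $$w^h_{i,0}=\min\{w^{h+1}_{i,0}+1_{\{i=i_h\}}\gamma_h/C_i,\ \Lambda_i(H-h+1)\},\tag{10}$$
> $$w^h_{i,j,l}=\min\{\bar u_h(i,j,l),\ \Lambda_i(H-h+1)\}.\tag{11}$$
> 3. For $h=1,\dots,H$, play a feasible action that maximizes $\min\{\bar Q_h(\mathbf s_h,a),B_k\}$, breaking ties uniformly at random. Call this policy $\pi_k$.

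This is Algorithm W2, with its subroutine Algorithm W3, except for two corrections.

**Correction 1 (the bonus of an offer).** In place of (9), the printed algorithm uses the bonus (W41), that is,
$$\bar g_h(i,j)=g_h^{\hat\theta}(i,j)+\rho(r_{i,1})+2\big(\rho(q_{i,j,0})+\rho(q_{i,j,1})\big)|\Delta^h_{i,j,1}|.\tag{12}$$
Wang et al. [2024] introduce (12) as a substitute for maximizing over the confidence region; see (W111) and (W127). We use the maximum itself.

**Correction 2 (the last step).** The printed estimators (W24)–(W26) discard the returns and the first-period reward observed at step $H$. We keep them.

The weights have the following elementary properties.

**Lemma 4.1.** *In Algorithm 1, the weights of product $i$ at step $h$ lie in $[0,\Lambda_i(H-h+1)]$, and the minimum in (10) is always attained by its first argument. Consequently,*
$$W_1(\mathbf s_1)=\sum_{h=1}^H\gamma_h,\qquad W_h(\mathbf s)\le B_k,\qquad 1+p_{max}+|\Delta^h_{i,j,l}|\le A.\tag{13}$$

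## 5 Regret Analysis

As in (W43), the $1/2$-regret is
$$Reg(T)=\sum_{k=1}^K\Big(\tfrac12V_1^*(\mathbf s_1^k)-V_1^{\pi_k}(\mathbf s_1^k)\Big).\tag{14}$$
This quantity is random because $\pi_k$ depends on the data. We bound its expectation, as the original argument does in (W45).

**Definition 5.1.** *The clean event of episode $k$ is $\mathcal E_k=\{\theta\in\Theta_k\}$.*

This event and the weights of episode $k$ are determined by the history $\mathcal F_{k-1}$ before that episode.

**Theorem 5.1.** *On every instance, Algorithm 1 satisfies*
$$E[Reg(T)]\le\delta R+24H(1+p_{max})\sqrt{\log(2DMNT^2/\delta)}\sqrt{NMD^2T}.\tag{15}$$
*In particular, it satisfies the bound of Theorem W5.1,*
$$E[Reg(T)]\le2\delta B_{aver}+40B_{max}\sqrt{\log(2DMNT^2/\delta)}\sqrt{NMD^2T},\tag{16}$$
*and a choice of $\delta$ proportional to $\sqrt T$ gives $\tilde O(\sqrt T)$ regret.*

**Proof sketch of Theorem 5.1:** Charge each observation in episode $k$ the radius $\rho_k(e)$ of its parameter. Let $\varepsilon_k(\mathbf s,a)$ be the expected charge of a step with state $\mathbf s$ and action $a$. Let $Z_k$ be the total realized charge of the episode. We show that on the clean event the regret of the episode is at most $2A$ times its expected charge. The total charge is $\tilde O(\sqrt T)$ because every observation reduces a radius. Appendix B gives the details.

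The main step bounds $Q_h-W_h$ from both sides.

**Proposition 5.1.** *On $\mathcal E_k$, for every step $h$ and state $\mathbf s$,*
$$Q_h(\mathbf s,a)-W_h(\mathbf s)\le\gamma_h\qquad\text{for every feasible }a,\tag{17}$$
$$Q_h(\mathbf s,a)-W_h(\mathbf s)\ge-2A\,\varepsilon_k(\mathbf s,a)\qquad\text{for every }a\text{ that }\pi_k\text{ may choose.}\tag{18}$$

Summing (17) along an optimal policy and (18) along $\pi_k$ gives the approximation guarantee and the learning guarantee together.

**Corollary 5.1.1.** *On $\mathcal E_k$,*
$$\tfrac12V_1^*(\mathbf s_1)\ \le\ W_1(\mathbf s_1)\ \le\ V_1^{\pi_k}(\mathbf s_1)+2A\,E[Z_k\mid\mathcal F_{k-1}].$$

The last result explains why the algorithm has to be corrected. It is not used in the proof of Theorem 5.1.

**Proposition 5.2.** *Let $0<\delta\le T$. There are instances with $N=3$, $M=1$, $D=2$, $C_i^k=2$ and $p_{max}\le1$ on which the following hold.*

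*(a) Without Correction 1, $E[Reg(T)]\ge T/6-2$, for any fixed $H$ and all sufficiently large $T$.*

*(b) Without Correction 2, $E[Reg(T)]\ge7T/60$, for $H=1$ and all $T$.*

*Each statement holds whether or not the other correction is made. The instance may depend on $T$.*

For $\delta=\sqrt T$, the right side of (16) is $O(\sqrt{T\log T})$ uniformly over these instances. Thus (16) fails in both cases.

## 6 Conclusions

On the clean event, the optimistic value $W_1(\mathbf s_1)$ is at least half of the optimal revenue. The greedy policy earns this value up to errors in the parameters it observes. These two facts, together with a count of the observations, prove the regret bound.

**Discussions:**

1. The proof does not use the offline weights, the linear program behind Proposition W4.2, the modified kernel, the comparison of product kernels in Lemma WD.3, or the trajectory martingales of Corollary W5.2.1. Every expectation is taken under the true dynamics.
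2. With exact estimates and zero radii, Corollary 5.1.1 is the offline $1/2$ guarantee. That guarantee is thus a special case of the argument.
3. Correction 2 is needed only for the first-period reward. Since $\Delta^H=0$, the radii of the return probabilities drop out of the error bounds (19) and (20) below at step $H$.

**Future Directions:** We have not tried to optimize the dependence on $H$ and $D$. It would also be useful to extend the argument to customer types with unknown arrival rates.

## Appendix A Proofs for Section 4

### A.1 Proof of Lemma 4.1

*Proof.* The upper bounds on the weights are imposed by (10) and (11). Nonnegativity follows by backward induction from (8) and $\gamma_h\ge0$.

The truncation in (10) could act only if $i=i_h$ and $\gamma_h>0$. In that case $\gamma_h=g_h^{\theta'}(i,j)$ for some $j$ and some $\theta'\in[0,1]^{\mathcal P}$. Put $\alpha=(1-q'_{i,j,0})(1-q'_{i,j,1})/C_i\in[0,1]$. Then
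$$w^{h+1}_{i,0}+\frac{\gamma_h}{C_i}\le\frac{1+p_{max}}{C_i}+(1-\alpha)w^{h+1}_{i,0}+\alpha w^{h+1}_{i,j,1}\le\Lambda_i+\Lambda_i(H-h),$$
so the truncation does not act.

It follows that $\sum_iC_i(w^h_{i,0}-w^{h+1}_{i,0})=\gamma_h$. All units are idle in $\mathbf s_1$, so summing over $h$ gives the first claim of (13). The other two follow from $W_h(\mathbf s)\le H\sum_i\Lambda_iC_i$ and $|\Delta^h_{i,j,l}|\le\Lambda_i(H-h)\le(1+p_{max})(H-1)$. □

## Appendix B Proofs for Section 5

### B.1 Proof of Proposition 5.1

*Proof.* We first bound the estimation errors. Let $x=(i,j,l)$. Since $\theta\in\Theta_k$, (4) and (8) give
$$0\le\bar u_h(x)-u_h^\theta(x)\le2\rho(r_{i,l+1})+2\rho(q_{i,j,l+1})|\Delta^h_{i,j,l+1}|.\tag{19}$$

For an offer $a=(i,j)$, write (5) as $g_h^\theta(a)=(1-q_{i,j,0})m$. For a maximizer $\theta'$ in (9), write likewise $\bar g_h(a)=(1-q'_{i,j,0})m'$. By (13), $|m'|\le A$. Both $\theta$ and $\theta'$ lie in $\Theta_k$, so
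$$\begin{aligned}0\le\bar g_h(a)-g_h^\theta(a)&=(q_{i,j,0}-q'_{i,j,0})m'+(1-q_{i,j,0})(m'-m)\\&\le2A\rho(q_{i,j,0})+2(1-q_{i,j,0})\big(\rho(r_{i,1})+\rho(q_{i,j,1})|\Delta^h_{i,j,1}|\big).\end{aligned}\tag{20}$$

A unit in state $x$ produces observations of $r_{i,l+1}$ and $q_{i,j,l+1}$. The offer always produces an observation of $q_{i,j,0}$, and with probability $1-q_{i,j,0}$ it also produces observations of $r_{i,1}$ and $q_{i,j,1}$. Add (19) over the rented units, together with (20) if an offer is made. Since $1\le A$ and $|\Delta^h|\le A$, every feasible $a$ satisfies
$$\bar Q_h(\mathbf s,a)-Q_h(\mathbf s,a)\le2A\,\varepsilon_k(\mathbf s,a).\tag{21}$$

By Lemma 4.1,
$$W_h(\mathbf s)=\sum_is_{i,0}w^{h+1}_{i,0}+\sum_xs_xw_x^h+\gamma_h\frac{s_{i_h,0}}{C_{i_h}}.\tag{22}$$
Both inequalities now follow by comparing (22) with (6) term by term.

*Proof of (17).* We have $u_h^\theta(x)\le\bar u_h(x)$ by (19), and $u_h^\theta(x)\le1+\Lambda_i(H-h)\le\Lambda_i(H-h+1)$ by (4). Thus $u_h^\theta(x)\le w_x^h$. Moreover $g_h^\theta(a)\le\bar g_h(a)\le\gamma_h$, and the last term of (22) is nonnegative. This gives (17).

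*Proof of (18).* Some feasible action $a'$ satisfies $\bar g_h(a')\ge\gamma_hs_{i_h,0}/C_{i_h}$. Indeed, if the right side is zero, the null action works. Otherwise the maximizing offer of product $i_h$ is feasible, and its optimistic gain is $\gamma_h$.

Since $\bar u_h(x)\ge w_x^h$, it follows that $\bar Q_h(\mathbf s,a')\ge W_h(\mathbf s)$. Also $B_k\ge W_h(\mathbf s)$ by (13). Hence the action $a$ chosen by $\pi_k$ satisfies
$$\bar Q_h(\mathbf s,a)\ge\min\{\bar Q_h(\mathbf s,a'),B_k\}\ge W_h(\mathbf s).$$
Together with (21), this gives (18). □

### B.2 Proof of Corollary 5.1.1

*Proof.* Condition on $\mathcal F_{k-1}$, so that the weights are fixed. For any policy $\pi$, the definition of $Q_h$ and $W_{H+1}=0$ give the telescoping identity
$$V_1^\pi(\mathbf s_1)-W_1(\mathbf s_1)=E_\pi\sum_{h=1}^H\big(Q_h(\mathbf s_h,a_h)-W_h(\mathbf s_h)\big).$$
For an optimal policy, the right side is at most $\sum_h\gamma_h=W_1(\mathbf s_1)$ by (17) and (13). For $\pi_k$, it is at least $-2A\,E[Z_k\mid\mathcal F_{k-1}]$ by (18). □

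### B.3 Proof of Theorem 5.1

*Proof.* Revenues are nonnegative, so each episode contributes at most $HR/2$ to the regret. This proves (15) when $\delta>T$. Assume from now on that $\delta\le T$, so that $L\ge L'\ge\log2$.

If $K<NMH$, then $K\le\sqrt{NMT}$, and (2) gives $Reg(T)\le\frac12AD\sqrt{NMT}$, which implies (15). We may therefore assume $K\ge NMH$, or equivalently $NMH\le\sqrt{NMT}$.

*The clean event.* Fix $e\in\mathcal P$. Let $X_1,X_2,\dots$ be its successive observations minus $\theta(e)$, continued by zeros after the last one. By the conditional mean property in Section 3.1, these are martingale differences with $|X_m|\le1$. For such a sequence, the Azuma–Hoeffding inequality (Wainwright [2019], Chapter 2) states that
$$P(|X_1+\dots+X_n|>t)\le2\exp(-t^2/(2n)).$$
At $t=2\sqrt{nL_e}$ this is at most $2\exp(-L_e)$. If $n_k(e)=0$, the confidence interval holds automatically because $\rho_k(e)>1$. A union bound over $e$ and $1\le n\le T$ gives
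$$P(\neg\mathcal E_k)\le2T\big(NMD\exp(-L)+ND\exp(-L')\big)=2\delta/T.$$
By Corollary 5.1.1 and $Z_k\ge0$,
$$E[Reg(T)]\le K\cdot\frac{2\delta}T\cdot\frac{HR}2+2A\,E\sum_kZ_k=\delta R+2A\,E\sum_kZ_k.\tag{23}$$

*The total charge.* Let $n(e)$ be the number of observations of $e$ in episodes $1,\dots,K$. By (1), an episode observes $e$ at most $H$ times. The $m$-th observation therefore occurs in an episode with $n_k(e)\ge m-H$. The total charge for $e$ is thus at most
$$\sum_{m=1}^{n(e)}\frac{2\sqrt L}{\sqrt{\max\{1,m-H\}}}\le2\sqrt L\big(H+2\sqrt{n(e)}\big).$$
We have $|\mathcal P|\le2NMD$, and $\sum_en(e)\le2DT$ by (1). The Cauchy–Schwarz inequality gives $\sum_e\sqrt{n(e)}\le2D\sqrt{NMT}$. Hence, on every sample path,
$$\sum_kZ_k\le2\sqrt L\big(2NMDH+4D\sqrt{NMT}\big)\le12D\sqrt{LNMT}.$$
Substituting this into (23) proves (15). The bound (16) follows from (2). □

## Appendix C Necessity of the Corrections

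*Proof of Proposition 5.2.* In both instances, every rental lasts exactly two periods. At most one unit is out at the start of a step, so every offer is always feasible.

(a) Let the price be $1$ and all rewards be $0$. Product 1 is always accepted. Products 2 and 3 are accepted with probability $T^{-2}$. Then $V_1^*(\mathbf s_1)=H$ and $B_k=12H$. Take $T$ so large that $\log(12T)\ge36H^2$. Since $\delta\le T$, this gives $2\sqrt{L'}\ge B_k$.

With the bonus (12), the weights are still nonnegative. The index $\bar Q_h$ is the sum of an estimated revenue, an estimated expectation of $W_{h+1}$, and bonuses, all of which are nonnegative. Until an offer of product 2 or 3 is accepted, we therefore have
$$\bar Q_h(\mathbf s,(i,1))\ge\rho(r_{i,1})=2\sqrt{L'}\ge B_k\qquad(i=2,3).$$
Both offers are then maximizers in step 3 of the algorithm, so product 1 is offered with probability at most $1/3$.

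There are at most $2T$ steps including the warm-up. The probability that product 2 or 3 is ever accepted is thus at most $2/T$. Each step has expected revenue at most $1/3+2/T$, and so
$$E[Reg(T)]\ge T/2-(T/3+2)=T/6-2.$$

(b) Let $H=1$, let the price be $1/10$, and let every offer be accepted. The only reward in an episode is a first-period reward at step $H$, which is discarded. The law of the actions therefore does not depend on the rewards.

Some product is offered at most $T/3$ times in expectation. Give it reward $1$, and give the other products reward $0$. Then $V_1^*(\mathbf s_1)=11/10$, and
$$E[Reg(T)]\ge\frac{11T}{20}-\frac T{10}-\frac T3=\frac{7T}{60}.\qquad\square$$

Part (a) shows where the original argument fails. The bonus (12) credits $\rho(r_{i,1})$ to every offer, and the proof of Lemma WB.1 sums these radii as if every offer increased the corresponding count. Only accepted offers do. With Correction 1, this radius enters (20) multiplied by the acceptance probability $1-q_{i,j,0}$, which makes the count valid.
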